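\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\def\x{{\bf x}}\def\v{{\bf v}}\def\z{{\bf z}}\def\g{{\bf g}}\def\h{{\bf h}}\def\1{{\bf 1}}
\def\G{{\cal G}}\def\tr{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Converse bounds on restricted isometry constants\\ of incoherent matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

How much can the restricted isometry constants of random matrices be improved by designing the matrix? We study this question when the sparsity and the number of rows are fixed fractions of the number of columns. We prove a converse for every sequence of matrices whose row spaces are incoherent in a weak fourth-moment sense. This includes all unit-norm tight frames whose coherence tends to zero, however slowly. For the lower constant we also assume a bounded operator norm. The converse is Gordon's bound applied to the increments of a scalar martingale with a sparse terminal value. It implies that, at all proportions, no such matrix has an upper constant asymptotically below $4/5$ of that of a random tight frame. At $5\%$ sparsity, numerical evaluation narrows the possible gain to about one percent at each of five aspect ratios. We do not close the remaining gap, and we do not treat coherent matrices.

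\vspace*{0.15in}\noindent{\bf Index Terms: Restricted isometry constants; compressed sensing; tight frames; converse bounds}.

\section{Introduction}\label{sec:intro}

Many guarantees for recovering a sparse vector $\x$ from $A\x$, starting with \cite{CT}, are stated in terms of
\begin{equation}
\xi_{uric}(A)=\max_{\|\x\|_2=1,\ \|\x\|_{\ell_0}\le k}\|A\x\|_2,\qquad
\xi_{lric}(A)=\min_{\|\x\|_2=1,\ \|\x\|_{\ell_0}\le k}\|A\x\|_2 .
\end{equation}
Here $A$ is a real $m\times n$ matrix of rank $m$. We normalize it by $\|A\|_F^2=n$, which holds for unit columns. We work in the linear regime: $n\to\infty$, $k/n\to\beta$ and $m/n\to\alpha$, with $0<\beta<\alpha<1$ fixed.

For Gaussian matrices these quantities were bounded through union bounds in \cite{CT,BCT,BT}. Stojnic \cite{Sto} improved the bounds using Gordon's comparison inequalities and an exponential ``lifting'' of them. His simplest bound has the form $1\pm w_\beta/\sqrt\alpha$, where $w_\beta$ is the normalized Gaussian width of the sparse unit vectors. He expected his lifted bounds on $\xi_{uric}$ to be nearly exact. For the same ensemble there are replica predictions \cite{SK}, numerical searches \cite{DPF}, bounds in the opposite direction \cite{LXG}, and exact limits for fixed $k$ \cite{DJPY}.

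These results describe one ensemble, whereas a designer may choose the matrix. Converse bounds for general matrices include order-of-magnitude bounds \cite{FR,NN} and the structural and packing bounds of \cite{SB}. For incoherent frames one can also use the limiting spectrum of a \emph{random} set of $k$ columns \cite{HZG,Kun}. That bound does not use the freedom to choose the support, and the tables below show that it is far from the truth.

Our converse does use this freedom. For an $n\times n$ matrix put $|M|_4=(n^{-1}\sum_{i,j}M_{ij}^4)^{1/4}$, and let $P_A$ be the orthogonal projection onto the row space of $A$. We call a sequence of matrices \emph{incoherent} if
\begin{equation}\label{eq:inc}
|P_A-\alpha I|_4\to0 .
\end{equation}
No rate is required. For a unit-norm tight frame $P_A=\frac mnA^TA$, so (\ref{eq:inc}) holds as soon as the largest inner product of two distinct columns tends to zero. This covers equiangular tight frames and unions of mutually unbiased bases. The condition is unchanged by invertible row operations. It holds in probability for Gaussian matrices and for all ensembles invariant under right rotations.

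To state the result, let $B$ be a Brownian motion on $[0,1]$ and $Z_0$ an independent standard normal variable, known at time $0$. A \emph{$\beta$-control} is a progressively measurable process $b$ with
\[
\int_0^1Eb_t^2\,dt=1,\qquad \Pr\Big(\int_0^1b_t\,dB_t\ne0\Big)\le\beta .
\]
Put $w_t=|Eb_t|/(Eb_t^2)^{1/2}$, with $0/0=0$. For $0<a<1$ define
\begin{equation}\label{eq:Lam}
\G_a(w)=\sin^2\Big(\min\Big\{\frac\pi2,\ \arcsin\sqrt a+\arcsin w\Big\}\Big),\qquad
\Lambda(a,\beta)=\sup_{b}\int_0^1\G_a(w_t)\,Eb_t^2\,dt ,
\end{equation}
where the supremum is over $\beta$-controls. Theorems \ref{thm:u} and \ref{thm:l} show that every incoherent sequence satisfies
\begin{equation}\label{eq:main}
\liminf\xi_{uric}(A)^2\ge\frac{\Lambda(\alpha,\beta)}\alpha,\qquad
\limsup\xi_{lric}(A)^2\le\frac{1-\Lambda(1-\alpha,\beta)}\alpha ,
\end{equation}
the second provided the operator norm $\|A\|$ stays bounded. For comparison, Gordon's \emph{upper} bound on $\xi_{uric}^2$ for a random tight frame is $\G_\alpha(w_\beta)/\alpha$. The same function, applied increment by increment, is thus a \emph{lower} bound for every incoherent matrix.

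Several ingredients come from earlier work. Building a near-optimizer from small increments is due to Subag \cite{Sub} and Montanari \cite{Mon}. Its description by stochastic control appears in \cite{EMS} and, for projections of Gaussian data, in \cite{MZ}. Gaussian increments with a state-dependent covariance are used in \cite{JSS}. Message passing algorithms are known to behave universally on randomly signed matrices with entries of size $n^{-1/2+o(1)}$ \cite{DLS}. The papers \cite{MZ,DLS} are the closest to ours. What we add is a construction that works inside any deterministic subspace satisfying (\ref{eq:inc}), a reduction that removes all dependence on the singular values of $A$, and the resulting converse.

Section \ref{sec:u} develops the construction and bounds $\xi_{uric}$. Section \ref{sec:l} treats $\xi_{lric}$. Section \ref{sec:rand} makes the bounds explicit and compares them with what random matrices achieve. Section \ref{sec:conc} lists what remains open.

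\section{Bounding $\xi_{uric}$ from below}\label{sec:u}

Fix $0<a<1$ and a deterministic sequence of orthogonal projections $P$ with $|P-aI|_4\to0$. We will construct a sparse $\x$ with $\|P\x\|_2$ large. Throughout, $K$ denotes constants independent of $n$, and \emph{smooth} means bounded with bounded derivatives of every order. We write $Z=(Z_0,\dots,Z_N)$ for a standard normal vector and abbreviate $E\phi(Z)$ to $E\phi$.

\subsection{Discretizing the control}

\begin{lemma}\label{lem:disc}
Let $0<\lambda<\Lambda(a,\beta)$. There are $N$, smooth functions $\sigma_r(z_0,\dots,z_{r-1})$ for $1\le r\le N$, an open set $O\subset R^{N+1}$ with $\Pr(Z\in O)<\beta$, and $f\in C_c^\infty(O)$ such that, with $X(z)=\sum_{r=1}^N\sigma_rz_r$,
\begin{equation}\label{eq:disc}
E\sigma_r>\sqrt{(1-a)E\sigma_r^2},\qquad Ef^2=1,\qquad EfX>\sqrt{\lambda EX^2}.
\end{equation}
\end{lemma}
\begin{proof}
The set ${\cal C}=\{\sigma\in L^2:E\sigma\ge\sqrt{(1-a)E\sigma^2}\}$ is a circular cone about the constant $1$, with half-angle $\arcsin\sqrt a$. Hence
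\[
\nu(u):=\sup\{|Eu\sigma|:\sigma\in{\cal C},\ E\sigma^2\le1\}\quad\mbox{satisfies}\quad
\nu(u)^2=\G_a\big(|Eu|/\sqrt{Eu^2}\big)\,Eu^2 .
\]
The supremum is attained in the span of $1$ and $u$, and $\nu$ is $1$-Lipschitz on $L^2$.

Take a $\beta$-control with $\int\nu(b_t)^2dt>\lambda$, and let $Y=\int b\,dB$. Approximate $b$ within $\epsilon$ in $L^2$ by a step process whose values depend only on $Z_0$ and on the earlier increments of $B$ along its grid. Let $Z_1,\dots,Z_N$ be the normalized increments. The integral of the step process is $Y'=\sum b_rZ_r$, where $b_r$ is a function of $Z_0,\dots,Z_{r-1}$. We have $E(Y-Y')^2\le\epsilon^2$ and $\sum\nu(b_r)^2=\int\nu(b_t)^2dt+O(\epsilon)$. After changing the signs of some $Z_r$, we may assume $Eb_r\ge0$. Let $\sigma_r$ be $\nu(b_r)$ times a unit maximizer for $b_r$. Then $EXY'=EX^2=\sum\nu(b_r)^2$.

Next keep $Y'$ only on an event of probability $(1-\epsilon)\beta$ on which $|Y'|$ is largest. Since $\Pr(Y\ne0)\le\beta$, the retained second moment is at least $(1-\epsilon)^3$. So the change is $O(\sqrt\epsilon)$ in $L^2$. Enclose this event in an open set $O$ of measure less than $\beta$, approximate by an element $f$ of $C_c^\infty(O)$, and normalize. For small $\epsilon$ the last inequality in (\ref{eq:disc}) holds. Finally, add a small positive constant to each $\sigma_r$, which moves it into the interior of ${\cal C}$, and approximate it by a smooth function.
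\end{proof}

\subsection{Probabilistic approach to lower bounding $\xi_{uric}$}

We attach a \emph{label} $z_i\in R^{N+1}$ to each coordinate $i$. The labels are the rows of an array whose columns are $\z^0,\dots,\z^N\in R^n$. For smooth $\phi$ let $D_\phi=\operatorname{diag}(\phi(z_i))$, and call it \emph{centered} if $E\phi=0$. A \emph{polynomial} is a fixed linear combination of finite products of $P$ and matrices $D_\phi$. Its operator norm is bounded uniformly in $n$ and in the labels. Put $Q=(P-aI)/a$ and $P^\perp=I-P$. Then
\begin{equation}\label{eq:Q}
Q^2=\frac{1-a}aI+\frac{1-2a}aQ,\qquad P^\perp Q=-P^\perp .
\end{equation}
A \emph{reduced word} is a product $QD_1QD_2\cdots D_jQ$ with $j\ge0$ and all $D_u$ centered. We write $M^{\circ p}$ for the entrywise power, and use Schur's inequality $\|M^{\circ p}\|\le\|M\|^p$.

We start with independent labels, for which the following form of asymptotic freeness holds.

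\begin{lemma}\label{lem:iid}
Suppose the labels are independent copies of $Z$.

(i) Every reduced word $W$ satisfies $E|W|_4^4\to0$.

(ii) For every polynomial $W$ there are constants $c,c'$ with $\|EW-cI-c'P\|_F^2=o(n)$.
\end{lemma}
\begin{proof}
For $j=0$, (i) is our assumption on $P$. Let $W$ be any alternating product of $Q$'s and $j\ge1$ centered matrices $D_u=D_{\phi_u}$, and assume (i) for reduced words with fewer than $j$ diagonal factors. We first show
\begin{equation}\label{eq:mean}
\|EW\|_F^2=o(n).
\end{equation}
Write $W=D_1R$ or $W=QD_1R$. For $2\le u\le j$ write $R=L_uD_uR_u$, so that $L_u$ is a shorter reduced word. The function $\psi(z)=\int_0^1E\nabla\phi_1(tz+\sqrt{1-t^2}Z)\,dt$ is bounded. The Gaussian covariance identity in the variable $z_i$ gives
\[
E(D_1R)_{iq}=E\,\psi(z_i)\cdot\nabla_{z_i}R_{iq}
=\sum_{u=2}^jE\big[\psi(z_i)\cdot\nabla\phi_u(z_i)\,(L_u)_{ii}(R_u)_{iq}\big].
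\]
The rows of $R_u$ have bounded length. Therefore $\|EW\|_F^2\le K\sum_{u,i}E(L_u)_{ii}^2\le Kn\sum_uE|L_u|_4^2$, which proves (\ref{eq:mean}).

Now let $W$ be reduced, and this time write $W=L_uD_uR_u$ for $1\le u\le j$. Again each $L_u$ is a shorter reduced word. We have $\|\nabla W_{pq}\|_2^2\le K\sum_u(L_u^{\circ2}R_u^{\circ2})_{pq}$. The Gaussian Poincar\'e inequality in $L^4$ gives
\[
E|W-EW|_4^4\le\frac Kn\sum_uE\|L_u^{\circ2}\|_F^2\|R_u^{\circ2}\|^2\le K\sum_uE|L_u|_4^4\to0 .
\]
Also $|EW|_4^4\le K\|EW\|_F^2/n\to0$. This completes the induction for (i).

By (\ref{eq:Q}) and repeated centering, every polynomial is a linear combination of $I$, $Q$ and alternating products covered by (\ref{eq:mean}). This gives (ii).
\end{proof}

Our labels will be dependent, so we need a comparison principle. Call a smooth function $F$ of the labels \emph{tame} if its second derivatives with respect to any one column $\z^r$ satisfy
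\[
\sum_{i,j}|\partial_i\partial_jF|\le K,\qquad\max_{i,j}|\partial_i\partial_jF|\le K/n .
\]

\begin{lemma}\label{lem:tame}
(i) Let $F$ be tame and fix all columns but one. Changing the law of that column from ${\cal N}(0,C)$ to ${\cal N}(0,I)$ changes $EF$ by at most $K|C-I|_4$.

(ii) Let $\phi$ be smooth, $W$ a polynomial, and $H$ deterministic with $\|H\|\le K$. Then the functions $(n^{-1}\sum_i\phi(z_i)-E\phi)^2$, $n^{-1}\tr(HW)$ and $|W|_4^4$ are tame.
\end{lemma}
\begin{proof}
(i) By Gaussian interpolation, the change is an average of $\frac12\sum_{i,j}(C-I)_{ij}\partial_i\partial_jF$. H\"older's inequality bounds the sum by $n^{1/4}|C-I|_4\,(K(K/n)^{1/3})^{3/4}=K|C-I|_4$.

(ii) The first function is checked directly. For the others, let $e_i$ be the coordinate vectors. The derivative $\partial_iW$ is a sum of boundedly many terms $Le_ie_i^TR$, with polynomials $L,R$ that do not depend on $i$. So $\partial_i\partial_jW$ is a sum of terms $Le_ie_i^TMe_je_j^TR$ and terms with $i,j$ exchanged. Each contributes $n^{-1}M_{ij}(RHL)_{ji}$ to the second derivative of $n^{-1}\tr(HW)$. This is at most $K/n$ in absolute value, and by Cauchy--Schwarz the absolute values sum to at most $K$. Finally,
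\[
\partial_i\partial_j|W|_4^4=\frac4n\tr\big((W^{\circ3})^T\partial_i\partial_jW\big)
+\frac{12}n\sum_{p,q}W_{pq}^2\,\partial_iW_{pq}\,\partial_jW_{pq}.
\]
The first term is handled as before. The second is a sum of terms $n^{-1}\sum_{p,q}W_{pq}^2L_{pi}R_{iq}L'_{pj}R'_{jq}$. Cauchy--Schwarz in $p$ and in $q$ bounds each by $K/n$. Cauchy--Schwarz in $i$ and in $j$ bounds the sum of their absolute values by $Kn^{-1}\|W\|_F^2\le K$.
\end{proof}

We now construct the labels. The aim is that they look independent, while each vector $D_{\sigma_r}\z^r$ lies almost in the range of $P$. Take the functions of Lemma \ref{lem:disc} and a large fixed integer $J$. Put
\[
d_r=\frac{\sigma_r}{E\sigma_r}-1,\qquad\rho_r=\frac{1-a}aEd_r^2,\qquad
\kappa_r=\Big(a\sum_{j=0}^J\rho_r^j\Big)^{-1/2}.
\]
The first condition in (\ref{eq:disc}) gives $\rho_r<1$. With independent standard normal vectors $\g^0,\dots,\g^N\in R^n$, set
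\begin{equation}\label{eq:labels}
\z^0=\g^0,\qquad\z^r=\kappa_r\sum_{j=0}^J(QD_{d_r})^jP\g^r\quad(1\le r\le N).
\end{equation}
This is well defined, since $D_{d_r}$ depends only on earlier columns. Given those columns, $\z^r$ is ${\cal N}(0,C_r)$, where $C_0=I$ and
\[
C_r=\kappa_r^2\sum_{j,l=0}^JM^r_{jl},\qquad M^r_{jl}=(QD_{d_r})^jP(D_{d_r}Q)^l .
\]

\begin{lemma}\label{lem:labels}
For the labels (\ref{eq:labels}) and all fixed $j,l\ge0$,
\begin{equation}\label{eq:M}
E\big|M^r_{jl}-a\rho_r^j1_{\{j=l\}}I\big|_4^4\to0,\qquad\mbox{and hence}\qquad E|C_r-I|_4^4\to0 .
\end{equation}
Moreover, the expectation of any tame function differs by $o(1)$ from its expectation under independent labels.
\end{lemma}
\begin{proof}
We first prove (\ref{eq:M}) for independent labels. Drop the index $r$ and write $D=D_d$. Since $P=aI+aQ$, the matrix $M_{jl}/a$ is $(QD)^j(DQ)^l$ plus a reduced word. By (\ref{eq:Q}),
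\[
QD^2Q=Q\,D_{d^2-Ed^2}\,Q+\frac{1-2a}a(Ed^2)\,Q+\rho I .
\]
So for $j,l\ge1$, the matrix $(QD)^j(DQ)^l$ equals $\rho(QD)^{j-1}(DQ)^{l-1}$ plus a combination of reduced words. Iterating leaves $\rho^jI$ if $j=l$. If $j\ne l$ it leaves a multiple of a reduced word times $D$, on one side or the other. Lemma \ref{lem:iid}(i) gives the claim.

For the actual labels we use induction on $r$. Suppose $E|C_s-I|_4\to0$ for all $s<r$. Replace $\z^{r-1},\z^{r-2},\dots,\z^1$, in this order, by independent standard normal vectors. At each replacement condition on the other columns among $\z^0,\dots,\z^{r-1}$ and apply Lemma \ref{lem:tame}(i). The expectation of any tame function of $\z^0,\dots,\z^{r-1}$ changes by $o(1)$. The function inside the first expectation in (\ref{eq:M}) is of this kind, so (\ref{eq:M}) holds for $r$. The same replacement, applied to all columns, proves the last assertion.
\end{proof}

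Define $\x_i=f(z_i)$ and $\v=\sum_{r=1}^ND_{\sigma_r}\z^r$, so that $\v_i=X(z_i)$. By Lemmas \ref{lem:tame} and \ref{lem:labels}, empirical averages of smooth functions of the labels converge in $L^2$ to Gaussian expectations. Choose a smooth $\chi\ge0$ that equals $1$ on the support of $f$ and has $E\chi<\beta$. Applying the convergence to $\chi$, $f^2$ and $fX$ gives
\begin{equation}\label{eq:x}
\Pr(\|\x\|_{\ell_0}\le k)\to1,\qquad n^{-1}E\|\x\|_2^2\to1,\qquad n^{-1}E\,\x^T\v\to EfX .
\end{equation}
The summands of $\v$ are martingale differences, so
\[
n^{-1}E\|\v\|_2^2=n^{-1}\sum_{r,i}E\,\sigma_r(z_i)^2(C_r)_{ii}\to EX^2 .
\]
By (\ref{eq:Q}), $P^\perp(I+D_{d_r})=P^\perp(I-QD_{d_r})$. The series in (\ref{eq:labels}) therefore telescopes:
\[
P^\perp D_{\sigma_r}\z^r=-\kappa_r(E\sigma_r)\,P^\perp(QD_{d_r})^{J+1}P\g^r .
\]
Using (\ref{eq:M}) with $j=l=J+1$, together with $|n^{-1}\tr M|\le|M|_4$ and $a\kappa_r^2\le1$, we get
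\[
\limsup n^{-1}E\|P^\perp\v\|_2^2\le\sum_r(E\sigma_r)^2\rho_r^{J+1}.
\]
This is arbitrarily small for large $J$. Apply Cauchy--Schwarz to both terms of $E\,\x^T\v=E(P\x)^T\v+E\,\x^TP^\perp\v$. By the last inequality in (\ref{eq:disc}), for $J$ large enough,
\begin{equation}\label{eq:Px}
\liminf n^{-1}E\|P\x\|_2^2\ge\lambda .
\end{equation}

This suffices for tight frames. The next lemma shows that $\x$ spreads its energy evenly within the range of $P$ and within its complement. That will allow arbitrary singular values.

\begin{lemma}\label{lem:H}
Let $H$ be deterministic and symmetric, with $\|H\|\le K$, $\tr H=\tr(HP)=0$ and $\1^TH\1=o(n)$. Then $E\,\x^TH\x=o(n)$.
\end{lemma}
\begin{proof}
Let $f_r$ be obtained from $f$ by integrating out $z_{r+1},\dots,z_N$ against the Gaussian measure, and put $\x^r_i=f_r(z_i)$. Then $\x^N=\x$ and $\x^{-1}=(Ef)\1$. It is enough to show that each step from $r-1$ to $r$ changes the expected quadratic form by $o(n)$.

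Write $E'$ for expectation given the columns before $\z^r$, and $C=C_r$. Let $\bar\x=E'\x^r$ and $\gamma_i=E'(\partial_rf_r)(z_i)$, where $\partial_r$ differentiates in the last argument. Taylor expansion in the covariance $C_{ij}$ gives, for $i\ne j$,
\[
E'\x^r_i\x^r_j=\bar\x_i\bar\x_j+\gamma_i\gamma_jC_{ij}+O(C_{ij}^2).
\]
Define $\phi=E_{Z_r}\partial_rf_r$ and $\psi=\operatorname{Var}_{Z_r}f_r-\phi^2$. Up to errors $O(|C_{ii}-1|)$, we have $\bar\x_i=\x^{r-1}_i$ and $\gamma_i=\phi(z_i)$, and the conditional variance of $\x_i^r$ is $(\phi^2+\psi)(z_i)$. Hence
\[
E'\x^r(\x^r)^T=\bar\x\bar\x^T+D_\phi CD_\phi+D_\psi+{\cal E},
\]
where
\[
\|{\cal E}\|_F^2+\|\bar\x-\x^{r-1}\|_2^2\le K\sum_{i\ne j}C_{ij}^4+K\sum_i(C_{ii}-1)^2 .
\]
The right side has expectation $o(n)$ by (\ref{eq:M}). So both $\tr(H{\cal E})$ and $\bar\x^TH\bar\x-(\x^{r-1})^TH\x^{r-1}$ have expectation $o(n)$. Finally, $W=D_\phi CD_\phi+D_\psi$ is a polynomial. Lemmas \ref{lem:labels} and \ref{lem:iid}(ii) give $E\tr(HW)=c\tr H+c'\tr(HP)+o(n)=o(n)$.
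\end{proof}

These steps combine into our main result.

\begin{theorem}[$\xi_{uric}$ -- converse]\label{thm:u}
Let $k/n\to\beta$ and $m/n\to\alpha$, with $0<\beta<\alpha<1$. Let $A$ be any sequence of real $m\times n$ matrices of rank $m$ with $\|A\|_F^2=n$ and $|P_A-\alpha I|_4\to0$. Then
\[
\liminf_{n\to\infty}\xi_{uric}(A)^2\ge\frac{\Lambda(\alpha,\beta)}\alpha .
\]
\end{theorem}
\begin{proof}
We may pass to a subsequence on which $\xi_{uric}$ is bounded. Splitting the columns into groups of at most $k$ shows that $\|A\|^2\le\lceil n/k\rceil\xi_{uric}^2$ is bounded too. Put $H=A^TA-\frac nmP_A$, so that $\tr H=\tr(HP_A)=0$. For a uniformly random sign vector ${\bf s}$ we have $E({\bf s}^TH{\bf s})^2\le2\|H\|_F^2=O(n)$. Changing the signs of columns affects neither the hypotheses nor the isometry constants. We may therefore assume $\1^TH\1=O(\sqrt n)$.

Construct $\x$ with $P=P_A$, $a=\alpha$ and $0<\lambda<\Lambda(\alpha,\beta)$. By Lemma \ref{lem:H},
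\begin{equation}\label{eq:AP}
E\|A\x\|_2^2=\frac nmE\|P_A\x\|_2^2+o(n).
\end{equation}
By (\ref{eq:Px}) this is at least $(\lambda/\alpha-o(1))n$. The entries of $\x$ are bounded, so by (\ref{eq:x}) it is at most $(\xi_{uric}^2+o(1))n$. Let $\lambda\uparrow\Lambda(\alpha,\beta)$.
\end{proof}

\noindent\textbf{Remark:} For fixed $\lambda$, generating $\x$ takes a bounded number of multiplications by $P$.

\section{Bounding $\xi_{lric}$ from above}\label{sec:l}

A sparse vector is shortened by $A$ when it lies near the kernel. The projection $I-P_A$ onto the kernel satisfies the assumption of Section \ref{sec:u} with $a=1-\alpha$, so the construction applies there as well.

\begin{theorem}[$\xi_{lric}$ -- converse]\label{thm:l}
Under the hypotheses of Theorem \ref{thm:u}, suppose also that $\|A\|$ is bounded. Then
\[
\limsup_{n\to\infty}\xi_{lric}(A)^2\le\frac{1-\Lambda(1-\alpha,\beta)}\alpha .
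\]
\end{theorem}
\begin{proof}
Choose $H$ and the column signs as before. Construct $\x$ with $P=I-P_A$ and $0<\lambda<\Lambda(1-\alpha,\beta)$. We still have $\tr(HP)=0$, so (\ref{eq:AP}) holds. By (\ref{eq:x}) and (\ref{eq:Px}), $E\|P_A\x\|_2^2\le(1-\lambda+o(1))n$. By (\ref{eq:x}) again, $E\|A\x\|_2^2\ge(\xi_{lric}^2-o(1))n$.
\end{proof}

The extra hypothesis holds exactly when $\xi_{uric}$ is bounded. In particular it holds for tight frames.

\section{Comparing the bounds with random matrices}\label{sec:rand}

Let $\varphi$ and $\bar\Phi$ be the density and upper tail of a standard normal variable $U$. Define $\tau$ by $2\bar\Phi(\tau)=\beta$, and put
\[
w_\beta^2=E\,U^21_{\{|U|>\tau\}}=\beta+2\tau\varphi(\tau).
\]

\subsection{Explicit controls}

Every control gives a valid converse. A normalized indicator of an event of probability $\beta$, known at time $0$, gives $\Lambda\ge\G_a(\sqrt\beta)$. This is the bound from a random support. The following family does much better.

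\begin{lemma}\label{lem:explicit}
Let $F$ be odd, with $EF(U)^2<\infty$, $EUF(U)=1$ and $\Pr(F(U)\ne0)\le\beta$. Put $h(t)=\frac d{dt}EF(U)F(U_t)$, where $(U,U_t)$ is a standard normal pair with correlation $t$. Then $h\ge1$, and every integrable $\bar h\ge h$ on $[0,1)$ gives
\begin{equation}\label{eq:explicit}
\Lambda(a,\beta)\ge\frac{\int_0^1\big(\sqrt{1-a}+\sqrt{a(\bar h(t)-1)}\big)^2dt}{\int_0^1\bar h(t)\,dt}.
\end{equation}
\end{lemma}
\begin{proof}
Write $F(B_1)=\int b^0_t\,dB_t$. A Hermite expansion gives $Eb^0_t=1$ and $E(b_t^0)^2=h(t)$. Use $Z_0$ to choose among three options, independently of $B$:
\begin{itemize}
\item with probability $1-\epsilon/\beta$, take $b=b^0$;
\item with probability $\epsilon$, take $b_t=((\bar h(t)-h(t))/\epsilon)^{1/2}$;
\item otherwise take $b=0$.
\end{itemize}
Up to normalization this is a $\beta$-control. As $\epsilon\to0$, $Eb_t\to1$ and $Eb_t^2\to\bar h(t)$. Conclude by dominated convergence and $\G_a(w)\ge(\sqrt{1-a}\,w+\sqrt{a(1-w^2)})^2$.
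\end{proof}

\subsection{Probabilistic approach to bounding random tight frames}

A \emph{random tight frame} is $\sqrt{n/m}$ times the first $m$ rows of a Haar orthogonal matrix. For a subspace $V$, let $\ell(V)$ be the maximum of $\|\v_S\|_2^2$ over unit $\v\in V$ and $|S|\le k$. If $V$ is the row space of the frame, then $\xi_{uric}^2=\frac nm\ell(V)$ and $\xi_{lric}^2=\frac nm(1-\ell(V^\perp))$. We bound $\ell$ by the method of \cite{Sto}, applied to a different set.

Let $V$ be the kernel of a $p\times n$ standard Gaussian matrix $\Gamma$, with $p/n\to1-a$. For $0<\lambda<1$, let $T$ be the set of unit vectors with $\|\v_S\|_2^2\ge\lambda$ for some $|S|\le k$. Let $\g\in R^p$ and $\h\in R^n$ be standard normal. If $\lambda>\G_a(w_\beta)$, then
\[
n^{-1/2}E\max_{\v\in T}\h^T\v\to\cos(\arcsin\sqrt\lambda-\arcsin w_\beta)<\sqrt{1-a}.
\]
Gordon's escape theorem \cite{Gor} then gives $\Pr(V\cap T\ne\emptyset)\to0$.

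For the lifted bound we use the exponential form of Gordon's min-max comparison; see \cite{Gor} and \cite[Lemma 6]{Sto}. For every compact set $T$ of unit vectors and every $c>0$ it states that
\begin{equation}\label{eq:gordon}
e^{c^2/2}\,Ee^{-c\min_T\|\Gamma\v\|_2}\le Ee^{-c\|\g\|_2}\;Ee^{c\max_T\h^T\v}.
\end{equation}
Fix $s,x>1$ and $\mu\ge0$, and put
\[
\zeta=\frac\lambda{s^2x-1}+\frac{1-\lambda}{x-1},\qquad
{\cal H}=\mu\beta+\frac12\log x+\log\int\max\{\varphi(u),e^{-\mu}\varphi(u/s)\}\,du .
\]
For $q>1$ we have $c\h_i\v_i\le\frac12(1-\frac1q)\h_i^2+\frac{c^2}2(1+\frac1{q-1})\v_i^2$. Use $q=s^2x$ on $S$ and $q=x$ off $S$, and add $\mu(k-|S|)\ge0$. This gives
\[
c\max_T\h^T\v\le\frac{c^2}2(1+\zeta)+\mu k+\sum_i\max\Big\{\Big(1-\frac1x\Big)\frac{\h_i^2}2,\ \Big(1-\frac1{s^2x}\Big)\frac{\h_i^2}2-\mu\Big\}.
\]
So (\ref{eq:gordon}) yields $\Pr(V\cap T\ne\emptyset)\le e^{c^2\zeta/2+n{\cal H}+o(n)}Ee^{-c\|\g\|_2}$. Choose $c=\sqrt p\,(1/u-u)$, where $u=\sqrt{\zeta/(1+\zeta)}$. By Laplace's method,
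\[
\log Ee^{-c\|\g\|_2}=-c\sqrt p\,u+p\Big(\log u+\frac{1-u^2}2\Big)+o(n)=-\frac{c^2\zeta}2+p\log u+o(n).
\]
The probability therefore tends to zero when $1+1/\zeta>y:=e^{2{\cal H}/(1-a)}$. Solving this for $\lambda$ leads to the following statement.

\begin{theorem}[Random tight frames]\label{thm:haar}
With $y$ as above, let
\[
\overline\Lambda(a,\beta)=\min\Big\{\G_a(w_\beta),\ \inf_{s,x>1,\ \mu\ge0}\Big(1-\frac{(x-1)(s^2x-y)}{x(s^2-1)(y-1)}\Big)\Big\}.
\]
For every $\epsilon>0$, with probability tending to one, a random tight frame in the linear regime satisfies
\[
\xi_{uric}^2\le\frac{\overline\Lambda(\alpha,\beta)}\alpha+\epsilon,\qquad
\xi_{lric}^2\ge\frac{1-\overline\Lambda(1-\alpha,\beta)}\alpha-\epsilon .
\]
\end{theorem}
\begin{proof}
The row space and the kernel are uniformly random subspaces. Apply the preceding bounds on $\ell$ to each.
\end{proof}

A crude control already puts the two sides within a fixed factor at all proportions.

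\begin{corollary}\label{cor:45}
Under the hypotheses of Theorem \ref{thm:u}, $\liminf\xi_{uric}(A)\ge\frac45\big(\overline\Lambda(\alpha,\beta)/\alpha\big)^{1/2}$.
\end{corollary}
\begin{proof}
Take $a=\alpha$, $F(u)=w_\beta^{-2}u1_{\{|u|>\tau\}}$ and $\bar h=h+s^2$ with $s>0$. Since $h\ge1$ and $\int h=w_\beta^{-2}$, (\ref{eq:explicit}) gives
\[
\Lambda(a,\beta)\ge a+\frac{1-2a+2s\sqrt{a(1-a)}}{w_\beta^{-2}+s^2}.
\]
Let $\omega=\arcsin w_\beta$. For $a<\lambda<1$, the choice $s=\sqrt{a(1-a)}/(\lambda-a)$ shows that $\Lambda\ge\lambda$ whenever
\begin{equation}\label{eq:crit}
\lambda-a\le\sqrt{\lambda(1-\lambda)}\,\tan\omega .
\end{equation}
For $\lambda\le a$ the conclusion is trivial. Decrease $\omega$ if necessary, so that $\Theta=\arcsin\sqrt a+\omega\le\pi/2$ and $\G_a(w_\beta)=\sin^2\Theta$. We check (\ref{eq:crit}) for $\lambda=\frac{16}{25}\sin^2\Theta$. From $a\ge\frac45\sin\Theta\sin(\Theta-\omega)-\frac4{25}\sin^2\Theta$ and Cauchy--Schwarz,
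\[
\lambda-a\le\sqrt\lambda\,\big(\sin\Theta\,(1-\cos\omega)+\cos\Theta\sin\omega\big)
\le\sqrt{\lambda(1-\lambda)}\,\Big(\frac{25}9(1-\cos\omega)^2+\sin^2\omega\Big)^{1/2}.
\]
The last factor is at most $\tan\omega$, because $\frac53(1-\cos\omega)\le\sin^2\omega/\cos\omega$.
\end{proof}

For Gaussian matrices the construction gives a stronger bound, in the spirit of \cite{MZ}. It is the bound $1+w_\beta/\sqrt\alpha$ of \cite{Sto}, applied to increments and reversed.

\begin{corollary}\label{cor:gauss}
Let $G$ be an $m\times n$ standard Gaussian matrix in the linear regime. For every $\beta$-control,
\[
\liminf_{n\to\infty}\frac{(E\xi_{uric}(G))^2}m\ge\int_0^1\Big(1+\frac{w_t}{\sqrt\alpha}\Big)^2Eb_t^2\,dt .
\]
\end{corollary}
\begin{proof}
Fix an integer $M$ and $0<\theta<1/M$. The variable $Z_0$ can be split measurably into two independent ones. So we may multiply $b$ by $\theta^{-1/2}1_{\{Z_0\in E_0\}}$, where the event has probability $\theta$ and is independent of $(b,B)$. This gives a $(\beta/M)$-control with $w_t$ replaced by $\sqrt\theta\,w_t$.

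Run the proof of Theorem \ref{thm:u} with this control on a normalized $m\times Mn$ Gaussian matrix, which is incoherent and bounded in probability. The terminal value of the control vanishes unless $Z_0\in E_0$. In Lemma \ref{lem:disc} we may therefore take $O\subset E_1\times R^N$, where $E_1\supset E_0$ is open with Gaussian measure below $1/M$. Then $\x$ is supported in $\{i:\z^0_i\in E_1\}$. This set is independent of the matrix, and has at most $n$ elements with probability tending to one. Its columns thus form part of a copy of $G$. Also, $\xi_{uric}(G)$ concentrates about its mean, being $1$-Lipschitz in $G$. We obtain the claim with $\frac M\alpha\G_{\alpha/M}(\sqrt\theta\,w_t)$ in place of $(1+w_t/\sqrt\alpha)^2$. Let $\theta\uparrow1/M$ and then $M\to\infty$.
\end{proof}

\subsection{Numerical results}

In Lemma \ref{lem:explicit} we take $F(u)$ proportional to $\operatorname{sign}(u)(|u|-\tau+1)1_{\{|u|>\tau\}}$, and $\bar h(t)=h(\max\{t,t_0\})$. With $r=\sqrt{(1-t)/(1+t)}$, the function $h$ is given by
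\begin{multline*}
(\beta+2\varphi(\tau))^2h(t)=\Pr(|U|>\tau,|U_t|>\tau)+4\varphi(\tau)\big(\bar\Phi(\tau r)+\bar\Phi(\tau/r)\big)\\
+\frac{e^{-\tau^2/(1+t)}+e^{-\tau^2/(1-t)}}{\pi\sqrt{1-t^2}} .
\end{multline*}
It is increasing, so $\bar h\ge h$. Tables \ref{tab:u} and \ref{tab:l} show the results for $\beta=0.05$. The entries come from ordinary numerical evaluation, rounded in the unfavorable direction. They are not certified by interval arithmetic, and no theorem depends on them. The parameters were only roughly optimized.

\begin{table}[ht]\centering
\caption{Bounds on $\xi_{uric}$ for $\beta=0.05$. At $\alpha=0.9$ the upper bound is the trivial $\alpha^{-1/2}$.}\label{tab:u}\vspace{.1in}
\begin{tabular}{||l|c|c|c|c|c||}\hline\hline
$\alpha$ & $0.1$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\\hline\hline
converse from a random support ($\ge$) & $1.645$ & $1.316$ & $1.198$ & $1.121$ & $1.049$\\\hline
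every incoherent sequence, Theorem \ref{thm:u} ($\ge$) & $2.333$ & $1.592$ & $1.338$ & $1.178$ & $1.053$\\\hline
random tight frame, Theorem \ref{thm:haar} ($\le$) & $2.358$ & $1.609$ & $1.350$ & $1.186$ & $1.055$\\\hline\hline
$t_0$ & $0.34$ & $0.34$ & $0.50$ & $0.64$ & $0.94$\\\hline
$s$ & $2$ & $2.5$ & $4$ & $8$ & --\\\hline
$x$ & $3$ & $1.9$ & $1.65$ & $1.4$ & --\\\hline
$\mu$ & $2.16$ & $2.69$ & $3.62$ & $4.73$ & --\\\hline\hline
\end{tabular}
\end{table}

\begin{table}[ht]\centering
\caption{Bounds on $\xi_{lric}$ for $\beta=0.05$, with the parameters of column $1-\alpha$ of Table \ref{tab:u}.}\label{tab:l}\vspace{.1in}
\begin{tabular}{||l|c|c|c|c||}\hline\hline
$\alpha$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\\hline\hline
converse from a random support ($\le$) & $0.634$ & $0.752$ & $0.829$ & $0.901$\\\hline
every bounded incoherent sequence, Theorem \ref{thm:l} ($\le$) & $0.300$ & $0.457$ & $0.585$ & $0.712$\\\hline
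random tight frame, Theorem \ref{thm:haar} ($\ge$) & $0.233$ & $0.423$ & $0.565$ & $0.702$\\\hline\hline
\end{tabular}
\end{table}

At these points the best upper constant among incoherent matrices is located to about one percent. For the lower constant the gap is wider, and it grows with $\beta/\alpha$.

Two entries of the tables in \cite{Sto} have $\beta=0.05$. For $\alpha=0.1$ and $\alpha=0.5$, they bound $E\xi_{uric}(G)/\sqrt m$ from above by $2.6190$ and $1.7129$. Corollary \ref{cor:gauss}, with the same $F$ and $t_0=0$, bounds it from below by $2.611$ and $1.708$. At these two points the lifted bounds are thus within about $0.3\%$ of the truth, in line with the expectation in \cite{Sto}. By Table \ref{tab:u}, passing from a Gaussian matrix to a random tight frame then captures almost all of the improvement available to incoherent matrices.

\section{Conclusion}\label{sec:conc}

We proved bounds on how good the restricted isometry constants of an incoherent matrix can be at fixed $(\alpha,\beta)$. For the lower constant we also assumed a bounded operator norm. The bounds depend on the matrix only through its dimensions. The construction in (\ref{eq:labels}) does not refer to sparsity, so it can also be used with other coordinatewise objectives.

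Two questions remain. First, we have not shown that random tight frames are exactly optimal, and $\Lambda$ may lie strictly below their limit. Second, we do not know whether condition (\ref{eq:inc}) can be removed. By our theorems, a bounded sequence that violates (\ref{eq:main}) must, along a subsequence, have linearly many entries of $P_A-\alpha I$ bounded away from zero. Such a design needs unequal leverage scores or strongly correlated pairs of coordinates.

\end{document}
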